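# Complexity Results for Winner Determination over mCP-nets: Few Agendas and Landslide Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Profiles of CP-nets, called mCP-nets, are a standard model for voting on interdependent issues. When all nets share a topological order, sequential voting finds the Condorcet winner if there is one. Without this assumption, Lukasiewicz and Malizia proved that recognizing a Condorcet winner is $\Pi_2^P$-hard for three agents, whereas unanimous winners are tractable. A voting rule, however, only has to *return* the winner when one exists. We study this task for acyclic binary nets.

Our main result is that the task stays intractable when the winner is promised to beat every rival by a 99% majority, or by any fixed majority short of unanimity. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time rule can even output a shortlist containing this winner. This holds for polynomially connected nets of indegree three.

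On the positive side, we find the winner in time $(t+1)^{O(t)}\|\mathcal M\|^{O(1)}$, given that at most $t$ agents fail to support it against any one rival. Here $\|\mathcal M\|$ is the input size. We also find it in time $\|\mathcal M\|^{O(w)}$, given topological orders of *width* $w$, where width one means a shared order. Under the Exponential Time Hypothesis, the exponent $O(w)$ is optimal.

## 1 Introduction

Many collective decisions involve several issues, and an agent's opinion on one issue often depends on how the others are settled. CP-nets [5] describe such preferences compactly, by a dependency graph on the issues, or *features*, and a table for each feature. An mCP-net [25] consists of one CP-net per agent. An outcome is its *majority optimum*, or Condorcet winner, if a majority prefers it to each other outcome. A voting rule is *Condorcet-consistent* if it returns this outcome whenever it exists.

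If the graphs have a common topological order, the profile is called $\mathcal O$-legal. Taking majority votes along that order is then both efficient and Condorcet-consistent [19]. Much work on combinatorial voting aims to keep these two properties when the agents disagree about the dependencies.

**Example 1.1.** A town decides on a pool and a bus line, and $10$ denotes a pool without a bus. Ann wants the pool, and wants the bus exactly if there is a pool. Ben wants the bus, and wants the pool exactly if there is a bus. Cleo opposes the pool, and agrees with Ann about the bus. Their CP-nets induce the rankings

$$11\succ10\succ00\succ01,\qquad 11\succ01\succ00\succ10,\qquad 00\succ01\succ11\succ10 .$$

The majority optimum is $11$. No order of the two issues suits both Ann and Ben. Moreover, $00$ beats both $01$ and $10$, so revising one issue at a time can get stuck at the wrong outcome. ◁

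Lukasiewicz and Malizia [21] classified the decision problems of voting without $\mathcal O$-legality. For acyclic binary polynomially connected nets, deciding whether an outcome is majority optimum is $\Pi_2^P$-complete, and deciding whether there is one is $\Pi_2^P$-hard, already with three agents. In contrast, a *Pareto optimum*, which beats every rival unanimously, is found in polynomial time.

They remark that their lower bounds carry over to computing optimum outcomes. This is so for algorithms that must also report when no optimum exists, but a voting rule need not report this. Two questions therefore remain. When is there an efficient Condorcet-consistent rule? And does the tractability of unanimous winners extend to almost unanimous ones?

**Contributions.** Call an outcome an *$\varepsilon$-landslide* if, against each rival, at least a fraction $1-\varepsilon$ of the agents prefers it. Our main result, Theorem 5.5, is that $\varepsilon$-landslides cannot be found efficiently for any fixed $0<\varepsilon<1/2$, unless NP is contained in randomized quasi-polynomial time (RQP). Under this assumption, every efficient rule has a profile on which 99% of the agents prefer one and the same outcome to whatever the rule selects. Majority cycles cannot be blamed, since that outcome beats all rivals by such a majority.

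We also give efficient Condorcet-consistent rules beyond $\mathcal O$-legality, which perform no dominance tests. They cover any fixed number of agents. Thus, with three agents, the majority optimum is found in polynomial time, although verifying it is $\Pi_2^P$-hard. They also cover any number of agents who use a bounded number of topological orders or, more generally, orders of bounded width. Whether or not a winner exists, in these cases we can compute a lottery that no outcome beats by much more than half of the votes. Table 1 summarizes the results.

| Restriction | Upper bound | Lower bound |
|---|---|---|
| $m$ agents | $m^{O(m)}\Vert\mathcal M\Vert^{O(1)}$ | no $2^{o(m)}\Vert\mathcal M\Vert^{O(1)}$, under ETH |
| given bound $t$ on the dissenters per rival | $(t+1)^{O(t)}\Vert\mathcal M\Vert^{O(1)}$ | no $2^{o(t)}\Vert\mathcal M\Vert^{O(1)}$, under ETH |
| given orders of width at most $w$ | $\Vert\mathcal M\Vert^{O(w)}$ | no $f(w)\Vert\mathcal M\Vert^{o(w)}$, under ETH |
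| $\varepsilon$-landslide, $\varepsilon$ fixed | | no quasi-polynomial time, unless NP ⊆ RQP |

*Table 1: Finding the majority optimum of an acyclic binary mCP-net $\mathcal M$ that has one. ETH is the Exponential Time Hypothesis.*

**Organization of the paper.** Section 2 fixes the notation. Section 3 gives the algorithms, and Section 4 the corresponding lower bounds. Section 5 treats landslides. Sections 6 and 7 discuss related work and open questions. Five lemmas are sketched in the text and proved in full in Appendix A.

## 2 Preliminaries

### 2.1 CP-nets and mCP-nets

There are $n$ features with values in $\{0,1\}$, and an *outcome* assigns a value to each. A *CP-net* consists of a directed graph on the features and, for each feature, a table giving its preferred value for every assignment to its parents. Throughout, graphs are acyclic and tables are explicit. A class of nets is *polynomially connected* if the number of directed paths between any two features is bounded by a fixed polynomial in the size of the net.

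An *mCP-net* $\mathcal M=\langle N_1,\dots,N_m\rangle$ is a list of CP-nets over the same features. Its size is $\|\mathcal M\|$. An *improving flip* changes one feature to its preferred value. We write $\alpha\succ_i\beta$ if a nonempty sequence of improving flips of $N_i$ leads from $\beta$ to $\alpha$. The *dissent* of $\alpha$ is

$$\operatorname{dis}(\alpha)=\max_{\beta\ne\alpha}|\{i:\alpha\not\succ_i\beta\}| .$$

Thus $\alpha$ is Pareto optimum if $\operatorname{dis}(\alpha)=0$, majority optimum if $\operatorname{dis}(\alpha)<m/2$, and an $\varepsilon$-landslide if $\operatorname{dis}(\alpha)\le\varepsilon m$. We study the following problem.

> *Problem:* FIND-MAJORITY-OPTIMUM
> *Instance:* An mCP-net that has a majority optimum.
> *Task:* Output the majority optimum.

A *lottery* is a list of outcomes from which one is drawn uniformly. Its *opposition* is $\max_\beta\Pr_{i,\alpha}[\beta\succ_i\alpha]$, where $i$ is a uniform agent and $\alpha$ is drawn from the lottery. A single outcome has opposition at most $1/2$ exactly when it is majority optimal in the sense of [21].

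### 2.2 Agendas

An *agenda* is a linear order of the features. A *lexicographic voter* has an agenda and, for each feature, a preferred value that depends only on earlier features. Her *rank* $r(\alpha)$ is the $n$-bit number whose $j$-th most significant digit is $1$ exactly if her $j$-th feature has its preferred value in $\alpha$. The map $r$ is a bijection from the outcomes to $\{0,\dots,2^n-1\}$. Of two outcomes, she ranks higher the one that has the preferred value at their first difference. The *margin* of $\alpha$ over $\beta$ in a profile of such voters is

$$\mu(\alpha,\beta)=\sum_i\operatorname{sgn}\big(r_i(\alpha)-r_i(\beta)\big).$$

An agenda *for* a CP-net is a topological order of its graph. It turns the net into a lexicographic voter [5]. An improving flip raises one digit and preserves the more significant ones, so

$$\alpha\succ_i\beta\ \Longrightarrow\ r_i(\alpha)>r_i(\beta).\tag{1}$$

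Given a family of agendas, a set $S$ of features is *contested* if each member of $S$ precedes all other members in some agenda. The *width* of the family is the largest size of a contested set.

A profile is $\mathcal O$-legal exactly when it has agendas of width one. The width is at most the number of distinct agendas, and can be much smaller. For example, suppose that each agenda arises from a common order by moving at most $c$ features to the end. Then only the first $c+1$ members of a set can come first, so the width is at most $c+1$.

### 2.3 Computational complexity

RQP is the class of problems decidable with one-sided error in randomized time $2^{(\log N)^{O(1)}}$ on inputs of size $N$. ETH states that 3SAT has no algorithm subexponential in the number of variables. We use three known facts.

- A randomized polynomial-time reduction maps unsatisfiable formulas to unsatisfiable 3CNF formulas, and satisfiable formulas to uniquely satisfiable 3CNF formulas with inverse-polynomial probability [27].
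- Under ETH, $k$-CLIQUE on $N$ vertices has no $f(k)N^{o(k)}$ algorithm for any computable $f$ [6].
- Under ETH, MAX-CUT on multigraphs with $e$ edges has no $2^{o(e)}$ algorithm. This follows from sparsification [16] and the linear-size reductions in [23].

Whenever $\varepsilon$ is an input of an algorithm, it is the reciprocal of an integer that is at least $3$.

## 3 Tractable winner determination on mCP-nets

We first solve an auxiliary optimization problem. We use it to compute lotteries, from which we then extract the majority optimum. In this section, $\mathcal M$ comes with agendas of width $w$. For the bounds that do not mention $w$, any topological orders will do.

### 3.1 Preliminaries

Let $1/\delta\ge2$ be an integer. A *step utility* is a nondecreasing function from ranks to multiples of $\delta$ in $[-1,1]$, given by its breakpoints.

**Lemma 3.1.** *Given step utilities $u_1,\dots,u_m$, an outcome maximizing $\sum_iu_i(r_i(\alpha))$ can be computed in time $(1/\delta)^{O(m)}\|\mathcal M\|^{O(1)}$, and also in time $(\|\mathcal M\|/\delta)^{O(w)}$.*

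*Proof (sketch).* Lower bounds on all $m$ ranks can be tested by a search tree with at most $2^m$ leaves. For the second bound, the objective is constant on the cells of a partition, each of which is determined by at most $w$ agents. See Appendix A.1. ∎

### 3.2 Complexity of computing lotteries

**Theorem 3.2.** *Given $\mathcal M$ and $\varepsilon$, one can deterministically compute outcomes $\alpha_1,\dots,\alpha_T$, with $T=O(n/\varepsilon^2)$, such that*

$$\frac1{mT}\sum_{j=1}^T\mu(\beta,\alpha_j)\le\varepsilon\quad\text{for every outcome }\beta .\tag{2}$$

*This lottery has opposition at most $(1+\varepsilon)/2$. It can be computed in time $(1/\varepsilon)^{O(m)}\|\mathcal M\|^{O(1)}$, and also in time $(\|\mathcal M\|/\varepsilon)^{O(w)}$.*

*Proof.* Put $\delta=\varepsilon/5$ and $T=n/\delta^2$. For each agent we maintain a distribution $\nu_i$ on ranks, initially uniform. In each round, define

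$$v_i(\rho)=\sum_{\rho'}\nu_i(\rho')\operatorname{sgn}(\rho-\rho'),\qquad u_i=\delta\lfloor v_i/\delta\rfloor .$$

The function $v_i$ is nondecreasing and has mean zero under $\nu_i$. By Lemma 3.1, find $\alpha$ maximizing $U(\alpha)=\frac1m\sum_iu_i(r_i(\alpha))$. There are two cases.

- (a) If $U(\alpha)\ge-3\delta$, append $\alpha$ to the output and set $g_i(\rho)=\operatorname{sgn}(\rho-r_i(\alpha))$.
- (b) Otherwise, set $g_i=-u_i$.

Multiply each $\nu_i$ by $1+\delta g_i$ and normalize. Stop when $T$ outcomes have been appended.

Fix any $\beta$, and let $\Psi=\frac1m\sum_i\ln\nu_i(r_i(\beta))$. This potential starts at $-n\ln2$ and is never positive, so its total gain is at most $n$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, its gain in one round is at least

$$\frac\delta m\sum_i\Big(g_i(r_i(\beta))-\mathbb E_{\nu_i}g_i\Big)-\delta^2 .$$

In case (a), $\mathbb E_{\nu_i}g_i=-v_i(r_i(\alpha))\le-u_i(r_i(\alpha))$. The gain is therefore at least $\delta(\mu(\beta,\alpha)/m-4\delta)$, which is at least $-2\delta$. In case (b), $\mathbb E_{\nu_i}g_i\le\delta$ and $\frac1m\sum_ig_i(r_i(\beta))=-U(\beta)>3\delta$. The gain is then at least $\delta^2$.

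Hence case (b) occurs at most $(n+2\delta T)/\delta^2=O(n/\delta^3)$ times. Summing the gains of case (a) bounds the left side of (2) by $4\delta+n/(\delta T)=\varepsilon$. The bound on the opposition follows from (1) and (2).

Each $\nu_i$ is piecewise constant, and a round adds $O(1/\delta)$ breakpoints. Its values are rationals of polynomial length. The breakpoints of $u_i$ are found by binary search. So all work outside Lemma 3.1 is polynomial in $\|\mathcal M\|/\varepsilon$. ∎

### 3.3 Complexity of finding majority optimums

**Corollary 3.3.** *FIND-MAJORITY-OPTIMUM can be solved deterministically in each of the following times:*

1. *$m^{O(m)}\|\mathcal M\|^{O(1)}$;*
2. *$\|\mathcal M\|^{O(w)}$, given agendas of width $w$;*
3. *$(t+1)^{O(t)}\|\mathcal M\|^{O(1)}$, given an integer bound $t<m/2$ on the dissent of the optimum.*

*Proof.* Let $\alpha$ be the majority optimum. By (1), $\mu(\alpha,\alpha')\ge1$ for all $\alpha'\ne\alpha$. Apply Theorem 3.2 with $\varepsilon=1/(m+2)$. Inequality (2) with $\beta=\alpha$ forces $\alpha$ to occur in the list. It is the only listed outcome with a positive margin over every other listed outcome. This proves 1 and 2.

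For 3, observe that $\alpha$ is also the majority optimum of any $2t+1$ of the agents, and apply 1 to them. ∎

## 4 Hardness of winner determination on mCP-nets

We now bound how far Corollary 3.3 can be improved. The reductions here and in Section 5 are described in terms of layered voters, which we first translate into CP-nets.

### 4.1 Preliminaries

Let $X$ be a set of *main features*. A *layered voter* has an agenda on $X$, cut into consecutive nonempty layers $L_1,L_2,\dots$. For each $x\in X$, she has a circuit $C_x$ that computes the preferred value of $x$ from features of earlier layers. Gates are arbitrary Boolean functions of at most two inputs.

For distinct $a,b\in\{0,1\}^X$, she *supports $a$ against $b$* if, in the first layer where they differ, every differing feature $x$ satisfies $a[x]=C_x(a)$. With singleton layers, this is the comparison made by a lexicographic voter.

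Given $m$ layered voters, we build an mCP-net. Besides $X$, it has these *auxiliary* features:

- a copy $\operatorname{cp}(x)$ and an alarm $\operatorname{al}(x)$ for each $x\in X$;
- a feature for each non-output gate of each circuit of each voter.

The preferred values in the net $N_i$ are as follows.

- The copy $\operatorname{cp}(x)$ prefers the value of $x$.
- A gate feature prefers the value of its gate on the features representing its inputs.
- The alarm $\operatorname{al}(x)$ prefers $\operatorname{al}(y)\vee(x\oplus\operatorname{cp}(x))$, where $y$ immediately precedes $x$ in voter $i$'s agenda. The first term is omitted if $x$ comes first.
- A main feature $x\in L_j$ prefers $c_x\oplus\pi_{j-1}$. Here $c_x$ is the output gate of voter $i$'s circuit $C_x$, applied to the features representing its inputs. Further, $\pi_j$ is the alarm of the last feature of $L_j$, and $\pi_0=0$.

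The indegree is at most three. For $a\in\{0,1\}^X$, let $\hat a$ extend $a$ by correct copies, correct gate values, and zero alarms. This extension does not depend on $i$.

**Lemma 4.1.** *The nets $N_i$ are acyclic, and the following hold.*

1. *Let $\beta\ne\hat a$ restrict to $b$ on $X$. If $b=a$, or if voter $i$ supports $a$ against $b$, then $\hat a\succ_i\beta$.*
2. *If all circuits are single gates, the nets have explicit agendas of the same width as the voters' agendas.*
3. *If each voter has at most three layers and all circuits have depth at most $h$, each net has at most $(|X|+1)^3(2^h+2)^4$ paths between any two features.*

*Proof (sketch).* One improving flip in a layer sets off all later alarms. Switching them off layer by layer lets each later feature move in either direction. See Appendix A.2. ∎

### 4.2 Lower bounds for finding majority optimums

Let $H$ be a loopless multigraph on $\{1,\dots,k\}$ with $e$ edges. Let $E$ be the adjacency matrix of a simple graph on $\{0,\dots,N\}$. We construct lexicographic voters whose winner maximizes

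$$\Phi(u)=\sum_{gh\in H}E(u_g,u_h),\qquad u\in\{0,\dots,N\}^k .$$

The main features form $k$ blocks $x_{g,1},\dots,x_{g,N}$. The assignment $a(u)$ sets block $g$ to $1^{u_g}0^{N-u_g}$.

A *segment* is an initial part of a block read forward or backward. An agenda is *admissible* if each of its prefixes is a union of segments. In such an agenda, the first member of any set $S$ is the leftmost or rightmost member of $S$ in its block. Hence admissible agendas have width at most $2k$. Below we specify only how each agenda starts. The remaining features follow block by block in forward order, which keeps it admissible.

For vectors $u,v$, put $\mathrm{lo}_g=\min(u_g,v_g)$, $\mathrm{hi}_g=\max(u_g,v_g)$, and $\sigma_g=\operatorname{sgn}(u_g-v_g)$. Let

$$\begin{aligned}\Delta_{gh}&=E(u_g,u_h)+E(u_g,v_h)-E(v_g,u_h)-E(v_g,v_h)\\&=\sigma_g\big(E(\mathrm{hi}_g,\mathrm{lo}_h)+E(\mathrm{hi}_g,\mathrm{hi}_h)-E(\mathrm{lo}_g,\mathrm{lo}_h)-E(\mathrm{lo}_g,\mathrm{hi}_h)\big).\end{aligned}$$

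Then $\Delta_{gh}+\Delta_{hg}=2(E(u_g,u_h)-E(v_g,v_h))$. Expand the entries of $E$ using indicators of their arguments, and write the indicator of the second argument as a difference of two threshold indicators. This expresses $2(\Phi(u)-\Phi(v))$ as a fixed sum of $O(eN^2)$ terms $\pm\sigma_gIJ$, where

$$I\in\{[\mathrm{lo}_g=j-1],\ [\mathrm{hi}_g=j]\},\qquad J\in\{1,\ [\mathrm{lo}_h\ge l],\ [\mathrm{hi}_h<l]\},$$

with $g\ne h$ and $1\le j,l\le N$. There are three kinds of voters.

- *Scorers.* Each term has two scorers with the same agenda.
  - If $J=[\mathrm{lo}_h\ge l]$, the agenda starts with the forward segment ending at $x_{h,l}$, and the *test* is $x_{h,l}=1$. If $J=[\mathrm{hi}_h<l]$, it starts with the backward segment ending there, and the test is $x_{h,l}=0$. If $J=1$, this segment is empty and the test always passes.
  - Next comes the segment ending at $x_{g,j}$, read forward for the first form of $I$ and backward for the second.
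  - One scorer always prefers $1$ and the other $0$, with one exception. At $x_{g,j}$, when the test passes, both prefer $1$ if the term has sign $+$, and both prefer $0$ otherwise.
- *A tie-breaker.* She uses the forward order and always prefers $1$.
- *Guards.* Let $W$ be the number of voters above. Each block $g$ has $W$ pairs of guards.
  - The first guard of a pair starts by reading block $g$ forward. She prefers $1$ at its first feature, and then the value of the feature just read. Outside the block she prefers $1$.
  - The second starts by reading block $g$ backward. She prefers $0$ at its last feature, and then the value of the feature just read. Outside the block she prefers $0$.

When $N=1$, we omit the guards.

**Lemma 4.2.** *Among the maximizers of $\Phi$, let $u$ be the one for which the tie-breaker ranks $a(u)$ highest. Then $\mu(a(u),b)>0$ for all $b\ne a(u)$.*

*Proof (sketch).* The scorers give $a(u)$ a margin of $4(\Phi(u)-\Phi(v))$ over $a(v)$. Any other rival is either defeated by the guards or treated by all voters like some $a(v)$. See Appendix A.2. ∎

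**Theorem 4.3.** *FIND-MAJORITY-OPTIMUM has no polynomial-time algorithm unless P = NP. Under ETH, it has no algorithm with running time*

1. *$f(w)\|\mathcal M\|^{o(w)}$ for a computable $f$, given agendas of width at most $w$; or*
2. *$2^{o(m)}\|\mathcal M\|^{O(1)}$, or $2^{o(t)}\|\mathcal M\|^{O(1)}$ given a bound $t$ on the dissent.*

*All of this holds for nets of indegree at most three.*

*Proof.* Each preferred value above depends on at most one feature. So Lemmas 4.1 and 4.2 give, in polynomial time, an mCP-net with agendas of width at most $2k$ whose majority optimum reveals a maximizer of $\Phi$.

If $H$ is complete, then $\max\Phi=\binom k2$ exactly when $E$ has a $k$-clique. This proves NP-hardness and 1.

If $N=1$ and $E$ is a single edge, then $\Phi$ is the cut function of $H$. There are $m=O(e)$ agents, and we may take $t=\lfloor(m-1)/2\rfloor$. This proves 2. ∎

## 5 Complexity of finding landslides on mCP-nets

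The winner in Section 4 may lead by a single vote. We now hide a winner that almost everybody supports against every rival. It encodes a satisfying assignment by restrictions of polynomials to lines.

Each voter has three layers. The first detects rivals that contain many false restrictions. The second reads a few lines, on which the remaining rivals are unlikely to contain a false restriction. In the third, the voter has learned the whole winner by interpolation.

### 5.1 Preliminaries

Let $\phi$ be a 3CNF formula with variables $z_v$, for $v\in\{0,1\}^s$ and $s\ge2$, and without repeated clauses. Any 3CNF formula can be given this form by adding variables that are forced to be false. Put $D=3s$ and $d=6s$. Let $\mathbb F$ be a prime field of size $q>d$. All degrees are total degrees.

A *system* has as unknowns polynomials $G=(G_1,\dots,G_R)$ of degree at most $d$ in $\xi=(\xi_1,\dots,\xi_D)$. It consists of polynomial identities of two types:

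- (A) $P(\xi,G(\xi))=0$, where $P$ has degree at most $d$;
- (B) $\nabla G_i=(G_{j_1},\dots,G_{j_D})$, where $\nabla$ is the formal gradient.

The next lemma encodes $\phi$ so that even the auxiliary polynomials are uniquely determined.

**Lemma 5.1.** *In time polynomial in $2^s$ and $\log q$, one can construct a system for which $G\mapsto(G_1(v,0,\dots,0))_{v\in\{0,1\}^s}$ is a bijection from its solutions to the satisfying assignments of $\phi$. The number $R=O(s^2)$ of unknowns depends only on $s$.*

*Proof (sketch).* The two types of identity express substitution for a variable. Substitutions in turn express multilinearity and vanishing on the Boolean cube. See Appendix A.3. ∎

Fix a parametrization $\theta\mapsto y_\ell+\theta v_\ell$ of every affine line $\ell\subseteq\mathbb F^D$. A *label* of $\ell$ is a tuple $g=(g_1,\dots,g_R)$ of univariate polynomials of degree at most $d$ such that

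- $P(y_\ell+\theta v_\ell,g(\theta))=0$ for all $\theta\in\mathbb F$, for each identity (A); and
- $g_i'=\sum_{k=1}^D(v_\ell)_k\,g_{j_k}$, for each identity (B).

We also view $g$ as a function $\ell\to\mathbb F^R$. By the chain rule, a solution restricts to a label on every line. Let $X$ be the set of pairs $(\ell,g)$ such that $g$ is a label of $\ell$. For $S\subseteq X$, let

$$\Gamma(S)=\{(y,g(y)):(\ell,g)\in S,\ y\in\ell\}\subseteq\mathbb F^{D+R}.$$

We need the following form of the line–point low-degree test. Here $(y,\ell)$ is a uniformly random pair of a point and a line through it.

**Low-degree test** ([15, Theorem 1.5]). *There is a constant $\kappa\in(0,1]$ with the following property. Let $(d/q)^\kappa<\eta<1/4$ and $f:\mathbb F^D\to\mathbb F$. For each line $\ell$, let $p_\ell$ be a polynomial of degree at most $d$ on $\ell$. If $\Pr[f(y)=p_\ell(y)]\ge4\eta$, then some $D$-variate polynomial of degree at most $d$ agrees with $f$ on at least a fraction $3\eta$ of the points.*

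Given $\varepsilon$, set

$$\delta=\frac{\varepsilon}{2(d+1)^D},\qquad K=\frac8{\varepsilon^2},\qquad\eta=\frac{\delta^2}{12RK},$$

and let $q$ be the least prime above $d^2(2/\eta)^{R+2+\lceil1/\kappa\rceil}$. Then $(d/q)^\kappa<\eta$ and $\log q\le s^{O(1)}\log(1/\varepsilon)$.

When $\phi$ is uniquely satisfiable, let $G^*$ be the unique solution, and let $X^*$ be the set of all pairs $(\ell,G^*|_\ell)$. Note that $|\Gamma(X^*)|=q^D$. False labels cannot be nearly as consistent with one another.

**Lemma 5.2.** *Let $\phi$ be uniquely satisfiable. If $S\subseteq X\setminus X^*$ contains labels of at least a fraction $\delta$ of the lines, then $|\Gamma(S)|>Kq^D$.*

*Proof (sketch).* Otherwise, the low-degree test explains many labels in $S$ by a short list of global tuples. Tuples other than $G^*$ restrict to labels on too few lines. See Appendix A.3. ∎

### 5.2 Hardness of finding landslides

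The main features are the elements of $X$. Let $\Omega=\{0,\dots,d\}^D$, and fix a set $B\subseteq\mathbb F^{D+1}$ of size $\lfloor\varepsilon q/2\rfloor$. There is one voter for each pair $(\lambda,\ell_0)$, where $\lambda:\mathbb F^{D+R}\to\mathbb F^{D+1}$ is an affine map and $\ell_0$ is a line. Her *probes* are the lines $\ell_0+\omega$, for $\omega\in\Omega$. Her layers are the following, with empty ones omitted.

- $L_1$ contains the features $x$ for which $\Gamma(\{x\})$ meets $\lambda^{-1}(B)$. They prefer $0$.
- $L_2$ contains the remaining features whose line is a probe. They prefer $1$.
- $L_3$ contains all other features. They prefer the output of the following circuit.

The circuit for $(\ell,g)\in L_3$ has three stages.

1. For each $\omega\in\Omega$, take the bitwise OR of the binary codes of $\tilde g(y_{\ell_0}+\omega)$ over all features $(\ell_0+\omega,\tilde g)$ that have value $1$. These features lie in $L_1\cup L_2$.
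2. Regard the results as the values of an $R$-tuple of polynomials on the grid $y_{\ell_0}+\Omega$. Evaluate this tuple at $d+1$ fixed points of $\ell$ by Lagrange interpolation.
3. Output $1$ exactly if these values agree with $g$.

Stage 2 computes fixed linear combinations of $|\Omega|$ field elements. Each field operation has a lookup circuit of size $q^{O(1)}$ and depth $O(\log q)$, whose behavior on invalid codes is arbitrary. The whole circuit thus has depth $O(\log|X|+\log|\Omega|\log q)$.

**Lemma 5.3.** *Let $\phi$ be uniquely satisfiable, and let $a$ be the indicator vector of $X^*$. For every $b\ne a$, at least a fraction $1-\varepsilon$ of the voters supports $a$ against $b$.*

*Proof.* Let $S=\{x\notin X^*:b[x]=1\}$. We claim that a voter supports $a$ against $b$ if

- (i) $L_1\cap X^*=\emptyset$, and
- (ii) $S\cap L_1\ne\emptyset$ or $S\cap L_2=\emptyset$.

By (i), $a$ has the preferred value $0$ throughout $L_1$. If the first difference is in $L_2$, then $S\cap L_1=\emptyset$, so $S\cap L_2=\emptyset$ by (ii). All differences in $L_2$ then lie in $X^*$, where $a$ has the preferred value $1$. Finally, on input $a$, the circuits of $L_3$ interpolate $G^*$, so $a$ has the preferred value throughout $L_3$. This proves the claim.

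Now choose the voter uniformly. The events $\lambda(p)\in B$, for $p\in\mathbb F^{D+R}$, are pairwise independent. Their common probability $\rho=|B|/q^{D+1}$ satisfies $\varepsilon/4\le\rho q^D\le\varepsilon/2$. Since $|\Gamma(X^*)|=q^D$, condition (i) fails with probability at most $\varepsilon/2$.

For (ii), suppose first that $S$ contains labels of less than a fraction $\delta$ of the lines. Each probe is a uniform line, so $S$ meets $L_2$ with probability at most $|\Omega|\delta=\varepsilon/2$.

Otherwise, Lemma 5.2 gives $|\Gamma(S)|>Kq^D$. By Chebyshev's inequality, $\lambda^{-1}(B)$ misses $\Gamma(S)$ with probability at most

$$\frac1{\rho|\Gamma(S)|}\le\frac4{\varepsilon K}=\frac\varepsilon2 .$$

In both cases, (ii) fails with probability at most $\varepsilon/2$. ∎

**Theorem 5.4.** *There is a constant $c$ such that, given $\phi$ and $\varepsilon$, one can construct in deterministic time $(1/\varepsilon)^{s^c}$ an acyclic binary mCP-net $\mathcal M(\phi,\varepsilon)$ with the following properties.*

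1. *Its indegree is at most three, and in each net the number of paths between two features is at most the number of features.*
2. *If $\phi$ is uniquely satisfiable, it has an $\varepsilon$-landslide, from which the satisfying assignment can be read in polynomial time.*

*Proof.* There are at most $q^{2D+R(d+1)}$ main features and at most $q^{(D+R+1)(D+1)+2D}$ voters, and both can be enumerated. All circuits have depth at most $s^{O(1)}\log q$.

Apply the construction of Section 4.1. The path bound of Lemma 4.1 is $q^{s^{O(1)}}$. Add that many isolated features, at which all agents prefer $0$. This gives property 1, within total time $q^{s^{O(1)}}=(1/\varepsilon)^{s^{O(1)}}$.

Any rival can first flip the added features to $0$. So, by Lemmas 4.1 and 5.3, the outcome $\hat a$ extended by zeros is an $\varepsilon$-landslide. The value of $z_v$ is $G^*_1(v,0,\dots,0)$, which is read from the label selected on any line through this point. ∎

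We can now prove the main result.

**Theorem 5.5.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{RQP}$. Let $\varepsilon$ be a constant in $(0,1/2)$, or let $\varepsilon=2^{-(\log_2\|\mathcal M\|)^{1-\gamma}}$ for a constant $\gamma\in(0,1)$. No randomized quasi-polynomial-time algorithm, given an mCP-net $\mathcal M$ that has an $\varepsilon$-landslide, outputs a list containing this outcome with probability at least $1/2$. This holds even on a polynomially connected class of acyclic binary mCP-nets of indegree at most three.*

*Proof.* Suppose that there is such an algorithm. Given an instance of SAT, apply the reduction of [27] to obtain $\phi$, with $s$ logarithmic in the input size. Construct $\mathcal M=\mathcal M(\phi,\varepsilon')$, where $\varepsilon'$ is chosen as follows.

For constant $\varepsilon$, take a constant $\varepsilon'\le\varepsilon$. In the other case, take $\varepsilon'=2^{-s^C}$ for an integer $C$ with $(C+c)(1-\gamma)\le C$. Then $\log_2\|\mathcal M\|\le s^{C+c}$, so again $\varepsilon'\le\varepsilon$. In both cases, $\mathcal M$ has quasi-polynomial size.

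Run the algorithm up to its time bound. Try to read an assignment from each listed outcome, and accept only if one of these assignments satisfies $\phi$.

Unsatisfiable inputs are never accepted. Satisfiable inputs are accepted with inverse-polynomial probability, by Theorem 5.4. Polynomially many repetitions put SAT in RQP. ∎

**Corollary 5.6.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{RQP}$, and fix $\varepsilon\in(0,1/2)$. No polynomial-time algorithm outputs a lottery of opposition less than $1-\varepsilon$ for every mCP-net in the class of Theorem 5.5.*

*Proof.* A lottery that omits an $\varepsilon$-landslide has opposition at least $1-\varepsilon$. ∎

By Theorem 3.2, a lottery with $O(n)$ entries and opposition at most 51% always exists. Under the assumption of the corollary, an efficient rule cannot guarantee even 99%.

## 6 Related work

### 6.1 Sequential and global voting

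Lang and Xia [19] study which properties of voting rules survive sequential composition on $\mathcal O$-legal profiles. Conitzer and Xia [8] show that sequential voting can approximate score-based rules badly. Theorem 5.5 concerns all efficient rules, including those that see the entire nets.

Approaches beyond $\mathcal O$-legality include bundling features into joint votes [1], comparing neighboring outcomes [7], and using SAT solvers [20]. Bounded width covers bundles of bounded size. Indeed, if all agendas list the bundles in a common order, every contested set lies within one bundle.

The closest work is that of Lukasiewicz and Malizia [21], whose semantics we use. Their algorithm for Pareto optimums handles the case $t=0$ of Corollary 3.3. Our gate features follow their formula nets, and they also use a feature whose flip reverses the preferences of others.

### 6.2 Other compact representations

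Lang, Mengin, and Xia [18] analyze the complexity of voting with conditionally lexicographic preferences. For separable issue-counting preferences, Baharav, Constantinescu, and Wattenhofer [4] prove that deciding the existence of a Condorcet winner is co-NP-hard, although the only candidate is the issue-wise majority. This is an earlier gap between finding a winner and certifying it.

Gilboa, Goldberg, Koutsoupias, and Nisan [14] study Condorcet winners for voters given by utility circuits. There, finding even one voter's best outcome is hard. For acyclic CP-nets, any fixed number of agents is easy, so hardness has to come from aggregation.

### 6.3 Origins of the techniques

The lotteries of Theorem 3.2 approximate maximal lotteries [12] of the lexicographic voters. The algorithm adapts multiplicative weights for games [13], keeping weights on ranks much as in noisy binary search [17]. Contested sets are the independent sets of the convex geometry generated by the agendas [9]. Pairs of voters that cancel almost everywhere go back to McGarvey [22].

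Section 5 uses arithmetization [3], Shen's degree reduction [26], one object per accepting local view [10], and the line–point test [2, 15] with its standard list-decoding consequence. Random noise is used against large sets of labels in the hardness of learning decision lists [11]. The need for a unique encoding is related to strong PCPs [24]. The additional step here is the three-layer voter, which turns these tools into an almost unanimous preference against *every* rival, however close it is to the winner.

## 7 Conclusion

For acyclic binary mCP-nets, efficient Condorcet-consistent voting extends from a shared agenda to given agendas of bounded width, and from unanimity to a bounded number of dissenters. It does not extend to any fixed positive fraction of dissenters, unless NP ⊆ RQP.

Several questions remain. The landslide reduction is quasi-polynomial, and we do not know whether NP ≠ RP suffices for constant $\varepsilon$. For $m$ agents, the upper and lower bounds differ by a factor $\log m$ in the exponent. Finally, we take the agendas as given, and leave open how to choose topological orders of minimum width.

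## A Detailed proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** *First bound.* Enumerate the at most $(2/\delta+1)^m$ vectors of utility levels. For each, we must find an outcome with $r_i(\alpha)\ge\tau_i$ for all $i$, for given thresholds $\tau_i$, or report that there is none.

Maintain a partial assignment, initially empty. For each $i$, scan her agenda as long as the features are assigned and the resulting rank digits equal those of $\tau_i$. There are three possibilities.

- The scan finds a larger digit or reaches the end. Then constraint $i$ is *met* by all extensions.
- It finds a smaller digit. Then we abandon the branch.
- It stops at an unassigned feature $x_i$. The preferred value of $x_i$ is then known. If the digit of $\tau_i$ at this position is $1$, this value is forced, and we assign it.

When nothing more is forced, every unmet constraint $i$ would be met by giving $x_i$ its preferred value. If these requests are compatible, grant them all. Otherwise, two constraints request opposite values of one feature, and we branch on it. Each branch meets a further constraint, so the search tree has at most $2^m$ leaves.

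*Second bound.* A *box* is the set of outcomes with prescribed values on a set of features, called its *support*. The outcomes whose rank $r_i$ starts with given digits form a box supported on a prefix of agenda $i$. An interval of ranks is a disjoint union of at most $2n$ sets with prescribed leading digits. So each agent has a partition of the outcomes into $O(n/\delta)$ such boxes, on each of which her utility is constant. Let $Q=O(mn/\delta)$ be the total number of boxes.

Consider a family of these boxes with nonempty intersection. Take a minimal subfamily with the same union of supports. It has the same intersection. By minimality, the support of each member contains a private feature that lies in no other member's support. Choose one such feature per member. Since supports are prefixes of agendas, the chosen features form a contested set. Hence the subfamily has at most $w$ members.

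There are therefore at most $(Q+1)^w$ distinct nonempty intersections. Compute the common refinement of the partitions one agent at a time, discarding empty cells, and evaluate the objective on each cell. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** A topological order of $N_i$ is obtained as follows. For each layer in turn, list the gate features of voter $i$'s circuits for that layer, and then the triples $x,\operatorname{cp}(x),\operatorname{al}(x)$ in agenda order. List the other voters' gate features last.

*Part 1.* Starting from $\beta$, give each auxiliary feature its preferred value, in topological order. This reaches $\hat b$. If $b=a$, we are done, since $\beta\ne\hat a$.

Otherwise, let $L_j$ be the first layer where $a$ and $b$ differ. At $\hat b$ we have $\pi_{j-1}=0$, and $c_x=C_x(b)=C_x(a)$ for $x\in L_j$. Since the voter supports $a$, we can flip all differing features of $L_j$. One of them now differs from its copy. So we can set its alarm to $1$, and then all later alarms in order.

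For $l=j+1$, the following invariant now holds:

- the layers before $L_l$ agree with $a$;
- the alarms of the layers before $L_{l-1}$ are $0$;
- $\pi_{l-1}$ and all later alarms are $1$.

To process $L_l$, first flip those of its features that differ from $a$ and currently prefer their value in $a$. Next, update the copies of $L_{l-1}$, and set the alarms of $L_{l-1}$ to $0$ in agenda order. These flips are improving. Among the parents of features in $L_l$, only $\pi_{l-1}$ has changed, so every preference in $L_l$ is reversed. The remaining differing features of $L_l$ can now be flipped. The invariant then holds for $l+1$.

After the last layer, give the auxiliary features their preferred values in topological order. This reaches $\hat a$.

*Part 2.* There are no gate features, so the order above replaces each $x$ by the same consecutive triple for every agent. A contested set contains at most one member of each triple. A set with this property is contested exactly if the corresponding main features are.

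*Part 3.* A path contains at most one main feature of each layer. There are at most $(|X|+1)^3$ choices of these features, and they cut the path into at most four pieces. Given its ends, a piece either follows the wires of one circuit, in at most $2^h$ ways, or runs through copies and alarms, in at most two ways. ∎

**Proof of Lemma 4.2.** First compare $a(u)$ with $a(v)$, for $v\ne u$. The two scorers of a term $\pm\sigma_gIJ$ cancel, unless their first difference is $x_{g,j}$ and the test passes. This happens exactly when $\sigma_g\ne0$ and $I=J=1$. In that case, $a(u)[x_{g,j}]=1$ exactly if $\sigma_g=1$. So the pair contributes twice its term, and all scorers together contribute $4(\Phi(u)-\Phi(v))$.

Now let $b\ne a(u)$ be arbitrary. The guards of a block without differences cancel. Suppose that block $g$ has its first difference at position $p$ and its last at position $p'$. The forward guard supports $a(u)$ unless $p=u_g+1$. The backward guard supports $a(u)$ unless $p'=u_g$. The two exceptions cannot both occur, since $p\le p'$. So each pair contributes $0$ if an exception occurs, and $2$ otherwise.

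For $b=a(v)$, an exception occurs in every differing block. The total margin is thus $4(\Phi(u)-\Phi(v))$ plus the tie-breaker's vote. This is positive by the choice of $u$. If $N=1$, every $b$ has this form, and we are done.

For general $b$, suppose that some differing block has no exception. Then the margin is at least $2W-W>0$.

Otherwise, define $v_g=p'$ if $p=u_g+1$, and $v_g=p-1$ if $p'=u_g$. In blocks without differences, put $v_g=u_g$. Then $b$ and $a(v)$ differ from $a(u)$ in the same blocks, with the same first and last positions. On any admissible agenda, they therefore have the same first difference from $a(u)$. A voter's verdict depends only on $a(u)$ and on this first difference. Hence $\mu(a(u),b)=\mu(a(u),a(v))>0$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Let $F$ be an unknown, and let $\zeta$ be a constant or a coordinate other than $\xi_j$. To express $F[\xi_j\leftarrow\zeta]$, introduce unknowns $H,Q,H_1,\dots,H_D$ with

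$$\nabla H=(H_1,\dots,H_D),\qquad H_j=0,\qquad F-H=(\xi_j-\zeta)Q .$$

Since $q$ is a prime greater than $d$, the first two identities imply that $H$ does not involve $\xi_j$. The third then forces $H=F[\xi_j\leftarrow\zeta]$. For every $F$ of degree at most $d$, the new unknowns exist, are unique, and have degree at most $d$.

Two substitutions and one further unknown express

$$\Lambda_jF=(1-\xi_j)F[\xi_j\leftarrow0]+\xi_jF[\xi_j\leftarrow1].$$

This operation replaces each positive power of $\xi_j$ by $\xi_j$, so it does not increase the degree. The polynomial $\Lambda_1\cdots\Lambda_DF$ is multilinear and agrees with $F$ on $\{0,1\}^D$. It is therefore zero exactly if $F$ vanishes on that cube.

Split $\xi$ into three blocks $\xi^1,\xi^2,\xi^3$ of length $s$. Require $\Lambda_jG_1=G_1$ for $j\le s$, and $G_1[\xi_j\leftarrow0]=G_1$ for $j>s$. These identities say that $G_1=A(\xi^1)$ for a multilinear $A$. Obtain $A(\xi^2)$ and $A(\xi^3)$ by $s$ substitutions each.

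For $\sigma\in\{0,1\}^3$, let $C_\sigma$ be the multilinear polynomial whose value at $(v_1,v_2,v_3)\in\{0,1\}^D$ indicates whether $\phi$ contains the clause $\bigvee_{k=1}^3(z_{v_k}=\sigma_k)$. Introduce nine unknowns equal to

$$A(\xi^1)^2-A(\xi^1)\qquad\text{and}\qquad C_\sigma(\xi)\prod_{k=1}^3\big(A(\xi^k)-\sigma_k\big).$$

They have degree at most $6s=d$. Their defining identities have type (A), with $P$ of degree at most $3s+3\le d$. Require all nine to vanish on the cube. This says exactly that the values of $A$ on $\{0,1\}^s$ are Boolean and satisfy $\phi$.

These values determine $A$, and hence every unknown. We used $O(s)$ substitutions with $O(s)$ unknowns each. ∎

**Proof of Lemma 5.2.** We first establish two properties.

*Property 1. If a tuple $G$ of degree at most $d$ is not a solution, then $G|_\ell$ is a label for at most a fraction $d^2/q$ of the lines.*

Suppose that $G$ violates an identity (A). The nonzero polynomial $P(\xi,G(\xi))$ has degree at most $d^2$, and it vanishes on every line where $G$ restricts to a label. The Schwartz–Zippel lemma gives the bound.

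Suppose instead that $G$ violates an identity (B). Then $V=\nabla G_i-(G_{j_1},\dots,G_{j_D})$ is nonzero. If $G|_\ell$ is a label, then $v_\ell\cdot V(y)=0$ for all $y\in\ell$. For a random pair $(y,\ell)$, we have $V(y)=0$ with probability at most $d/q$. Given $y$ with $V(y)\ne0$, we have $v_\ell\cdot V(y)=0$ with probability at most $1/q$. Since $d+1\le d^2$, the property follows.

*Property 2. For $f$ and $(p_\ell)$ as in the low-degree test, with any agreement probability, there is a list of at most $2/\eta$ polynomials of degree at most $d$ such that*

$$\Pr\big[f(y)=p_\ell(y)\text{ and }p_\ell\text{ is not the restriction of a listed polynomial}\big]\le5\eta .$$

Our choice of $q$ gives $(d+1)/q\le\eta^2/4$. List all polynomials of degree at most $d$ that agree with $f$ on at least a fraction $\eta$ of the points. Two of them agree with each other on at most a fraction $d/q$. If there were $k=\lfloor2/\eta\rfloor+1$ of them, inclusion–exclusion would give

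$$1\ge k\eta-\binom k2\frac dq>2-\frac34,$$

which is false. So the list has the required length.

Let $\tilde f(y)=y_1^{d+1}$ wherever $f$ agrees with a listed polynomial, and let $\tilde f(y)=f(y)$ elsewhere. Outside the modified set, a listed polynomial never agrees with $\tilde f$, and an unlisted one agrees on less than a fraction $\eta$ of all points. So every polynomial of degree at most $d$ agrees with $\tilde f$ on less than a fraction $\eta+(d+1)/q<3\eta$. By the low-degree test, $\Pr[\tilde f(y)=p_\ell(y)]<4\eta$.

In the event of Property 2, either $\tilde f(y)=p_\ell(y)$, or $p_\ell$ agrees at $y$ with a listed polynomial from which it differs on $\ell$. The latter has probability at most $(2/\eta)(d/q)\le\eta$. This proves the property.

Now suppose that $|\Gamma(S)|\le Kq^D$. Call a line *occupied* if $S$ contains a label of it, and choose one such label $g_\ell$. On the other lines, put $g_\ell=0$. Let $\Gamma_y=\{z:(y,z)\in\Gamma(S)\}$, so that $\mathbb E_y|\Gamma_y|\le K$.

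Choose $f(y)$ uniformly from $\Gamma_y$, or arbitrarily if $\Gamma_y$ is empty. Let $O$ be the indicator that $\ell$ is occupied. When $O=1$, we have $g_\ell(y)\in\Gamma_y$. By the Cauchy–Schwarz inequality, with $0/0$ read as $0$,

$$\Pr_{f,y,\ell}[O=1,\ f(y)=g_\ell(y)]=\mathbb E\frac{O}{|\Gamma_y|}\ge\frac{(\mathbb E\,O)^2}{\mathbb E|\Gamma_y|}\ge\frac{\delta^2}K=12R\eta .$$

Fix $f:\mathbb F^D\to\mathbb F^R$ for which this probability, now over $(y,\ell)$, is at least $12R\eta$.

Apply Property 2 to each of the $R$ coordinates. Outside an event of probability at most $5R\eta$, the equality $f(y)=g_\ell(y)$ implies that $g_\ell$ is the restriction of one of at most $(2/\eta)^R$ fixed tuples. If $\ell$ is occupied, then $g_\ell$ is a label different from $G^*|_\ell$. Such a tuple therefore differs from $G^*$ and is not a solution. By Property 1,

$$12R\eta\le5R\eta+\Big(\frac2\eta\Big)^R\frac{d^2}q\le6R\eta ,$$

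a contradiction. ∎
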